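# On memoryless robust stabilization under computational delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns sample-and-hold stabilization when a control value reaches the actuator several samples after the measurement it was computed from. Known robustness results for general discontinuous feedback cover delays that are small compared with the sampling time, and inf-convolution-based control can be trapped by a delay of one sample. We consider locally Lipschitz systems with a compact input set and convex velocity sets. For every asymptotically controllable system of this kind and every $K$, we construct a memoryless, time-invariant feedback that is semiglobally practically stabilizing, under sufficiently fast sampling, for all unknown time-varying delays of at most $K$ samples. In dimension $n$ it also tolerates disturbances of order $K^{-n}$, measurement errors of order $K^{-n}$ times the sampling time, and correspondingly small optimization errors. The exponent $n$ can be replaced by $N$ if there is a control Lyapunov function with $N+1$ smooth branches. In our model, which admits sampling jitter and reordering of control values, this exponent is optimal in the worst case for every $N\ge1$. A planar case study shows that convexity cannot be dropped.

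## I. Introduction

Many controllable nonlinear systems have no continuous stabilizing feedback [1], [2]. The theorem of Clarke, Ledyaev, Sontag and Subbotin [3] removes this obstacle: every asymptotically controllable system is stabilized by a discontinuous memoryless feedback applied in the sample-and-hold (SH) mode. Such a feedback can be computed from a nonsmooth control Lyapunov function (CLF) by inf-convolution (InfC). It tolerates small disturbances, and measurement errors that are small relative to the sampling time $\delta$ [4], [5]. Inexact solution of the optimization problems in InfC was studied in [6]. Schmidt, Osinenko and Streif [7] considered this computational uncertainty together with noise and disturbances.

These works assume that the computation takes no time. A digital controller, however, commonly applies its result at the next sample, and pipelines and networks add further, variable delays. Small delays are harmless for continuous feedback [8]. For discontinuous feedback, the closest general result is that of Kellett, Shim and Teel [9], where the sampling time is fixed first and the delay is then taken small enough. A delay of a whole sample acts like a measurement error as large as a whole step, which these results do not cover.

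The difficulty is visible for $\dot x=u$ and $u=\operatorname{sign}x$, a feedback meant to drive the state away from a ridge of the CLF at $x=0$. With one sample of delay, the loop $x_{k+1}=x_k+\delta\operatorname{sign}x_{k-1}$ has the solution $x_k=(-1)^k\delta/2$, however small $\delta$ is. One can change the loop by slowing the sampler, or by adding a predictor [10] or an internal tracking model [11]. One can also analyze a particular law, as Clark and Bloch [12] did for the nonholonomic integrator. Neither approach tells us whether a suitable memoryless feedback exists in general.

*The goal of this work is to determine whether the theorem of [3] survives a delay of several samples, and how much robustness the delay costs.* Theorem 1 shows that it survives any prescribed number $K$ of samples if the velocity sets are convex, with a robustness margin of order at least $K^{-n}$. Theorem 2 shows that, with jitter and reordering admitted, an exponent proportional to $n$ is unavoidable in the worst case. Both are presented in Section III. The case study in Section IV shows that the result fails without convexity, already for $K=1$.

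In the scalar example, the remedy is to make one side slower than the other by a factor of order $K$. One fast step then outweighs all outdated slow steps. For a general system this raises two problems: many regions meet at a ridge, and a system with drift cannot be slowed down. We reduce the number of regions to $n+1$, and we grade the deviations from a specially chosen continuous feedback instead of the velocities themselves.

Several ingredients have precedents. CLFs that are locally finite minima of smooth functions appear in [14], and priorities among regions in [15]. Our continuous feedback is a linearized form of the sup-convolutions in [16], [17]. Adding a weak correction to a motion that does not increase an auxiliary function is the idea of Jurdjevic and Quinn [18].

The main text gives the statements and proof sketches. Complete proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B_R(x)$ is the closed ball of radius $R$ about $x$, and $\mathcal B_R=\mathcal B_R(0)$. We write $\mathbb X=\mathbb R^n\setminus\{0\}$ and $S_\nu=\{x:2^\nu\le\|x\|\le2^{\nu+1}\}$ for $\nu\in\mathbb Z$. Smooth means $C^\infty$.

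## II. Preliminaries

### A. System description and assumptions

Consider the system
$$\dot x=f(x,u)+q,\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{1}$$
with a measurable disturbance $q$.

**Assumption 1 (System properties).**

- The set $\mathbb U\subset\mathbb R^m$ is compact. The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u$.
- The velocity set $F(x):=f(x,\mathbb U)$ is convex for every $x$.

This covers all control-affine systems with locally Lipschitz vector fields and a compact convex input set.

A *memoryless feedback* is any map $\kappa:\mathbb R^n\to\mathbb U$. The sampling instants $0=t_0<t_1<\dots$ may be irregular, subject to
$$\delta\le t_{k+1}-t_k\le2\delta .$$
The interval $[t_k,t_{k+1})$ is called step $k$. On it, the input is
$$u_k=\kappa(\hat x_{k-d_k}),\qquad \hat x_j=x(t_j)+e_j,\qquad d_k\in\{0,\dots,K\}. \tag{2}$$
If $k-d_k<0$, then $u_k$ is an arbitrary element of $\mathbb U$, representing the initial contents of the buffer. The delays $d_k$ are arbitrary and unknown. Thus (2) includes constant latency, lost values and values arriving out of order.

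**Definition 1 (Stabilization under delay).** Let $0<r<R$. The feedback $\kappa$ has *margin* $\gamma>0$ on $(r,R)$ under delay $K$ if there are $\tilde\delta,T,\Delta>0$ with the following property. Whenever
$$\delta\le\tilde\delta,\qquad\|q(t)\|\le\gamma,\qquad\|e_j\|\le\gamma\delta ,$$
every trajectory of (1), (2) with $x(0)\in\mathcal B_R$ stays in $\mathcal B_\Delta$ and lies in $\mathcal B_r$ for all $t\ge T$.

The feedback *stabilizes under delay $K$* if it has a positive margin on every $(r,R)$, with $\Delta=\Delta(R)$ independent of $r$ and $\Delta(R)\to0$ as $R\to0$.

**Remark 1.** The noise bound is proportional to $\delta$, as in [4], [5] and unlike in [7, Definition 2]. Even without delay, a memoryless feedback can satisfy the second part of Definition 1 with noise bounds independent of $\delta$ only if a smooth CLF exists [19].

### B. Controller description

A CLF is a locally Lipschitz, proper, positive definite function $V$ such that
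$$\inf_{v\in F(x)}\ \liminf_{h\to0^+}\frac{V(x+hv)-V(x)}h\le-w(x),\qquad x\in\mathbb X, \tag{3}$$
where $w$ is continuous and positive on $\mathbb X$.

The undisturbed system is *asymptotically controllable* if every state can be steered asymptotically to the origin and, for each $\varepsilon>0$, this can be done within $\mathcal B_\varepsilon$ from all sufficiently small states. Under Assumption 1, every such system has a CLF [13].

Put
$$H(x,p):=\max_{v\in F(x)}\big(-\langle p,v\rangle\big).$$
The standard InfC feedback finds a minimizer $y$ of $V(y)+\|x-y\|^2/(2\alpha^2)$, sets $\zeta=(x-y)/\alpha^2$, and chooses a control that attains $H(x,\zeta)$. Here the inf-convolution is used to obtain a CLF of a special form.

**Definition 2 (Branches).** A *CLF with $N+1$ branches* consists of smooth functions $V_0,\dots,V_N$ on $\mathbb X$ and a continuous $\omega:\mathbb X\to(0,\infty)$ such that:

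- the function $V_*:=\min_iV_i$, extended by $V_*(0)=0$, is continuous, proper and positive definite;
- $H(x,\nabla V_i(x))\ge4\omega(x)$ whenever $V_i$ is *active* at $x$, that is, $V_i(x)=V_*(x)$.

**Lemma 1.** *Under Assumption 1, a system that has a CLF has a CLF with $n+1$ branches.*

Fix a CLF with $N+1$ branches and a smooth function $s:\mathbb X\to(0,1]$. For probability vectors $\pi\in\mathbb R^{N+1}$ and $v\in F(x)$, let
$$\Phi_x(\pi,v):=\sum_i\pi_i\Big(V_i(x)-s(x)\langle\nabla V_i(x),v\rangle\Big)+\frac{s(x)^2}2\big(\|\pi\|^2-\|v\|^2\big). \tag{4}$$
This function is strictly convex in $\pi$ and strictly concave in $v$, so it has a unique saddle point $(\pi(x),a(x))$. Denote the saddle value by $W(x)$, and put
$$p(x):=\sum_i\pi_i(x)\nabla V_i(x).$$

**Lemma 2.** *The maps $a$ and $p$ are continuous and $W$ is locally Lipschitz on $\mathbb X$. For every continuous $\theta:\mathbb X\to(0,\infty)$, the function $s$ can be chosen so that, at every $x\in\mathbb X$,*
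$$|W-V_*|\le\theta, \tag{5}$$
$$\langle p,a\rangle\le\langle p,v\rangle+\theta\quad\text{for all }v\in F(x), \tag{6}$$
$$\langle\nabla V_i-p,a\rangle\le\theta+(V_i-V_*)/s\quad\text{for all }i, \tag{7}$$
*and so that, almost everywhere along each Lipschitz curve in $\mathbb X$,*
$$\Big|\tfrac{d}{dt}W(x)-\langle p(x),\dot x\rangle\Big|\le\theta(x)\|\dot x\|. \tag{8}$$

Thus $a$ is nearly a steepest descent velocity for $W$, and moving with it hardly increases $V_*-W$. It may still fail to decrease $W$, and there it will be corrected. The corrections are graded by powers of
$$\lambda(x):=\frac{\omega(x)}{128\,K\,L(x)M(x)}, \tag{9}$$
where
$$L(x):=1+\max_i\|\nabla V_i(x)\|,\qquad M(x):=1+\max_u\|f(x,u)\|.$$
Definition 2 gives $4\omega\le LM$, so $\lambda<1$ for $K\ge1$.

## III. Robust stabilization under computational delay

The main result is as follows.

**Theorem 1.** *Let Assumption 1 hold, and let the system have a CLF with $N+1$ branches. For every integer $K\ge1$ there is a memoryless feedback $\kappa_K$ that stabilizes under delay $K$, with margin*
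$$\gamma=c(r,R)\,K^{-N}$$
*on each $(r,R)$. The constant $c(r,R)>0$, the reaching time $T$ and the overshoot bound $\Delta$ do not depend on $K$. The conclusion remains true if every evaluation of $\kappa_K$ is replaced by any output of Algorithm 1 with accuracy $\gamma$.*

**Corollary 1.** *Under Assumption 1, every asymptotically controllable system on $\mathbb R^n$ has, for each $K\ge1$, a memoryless feedback that stabilizes under delay $K$ with margins $c(r,R)K^{-n}$.*

The corollary follows from [13], Lemma 1 and Theorem 1.

**Remark 2.** The feedback $\kappa_K$ does not depend on $\delta$, $r$ or $R$. It uses no clock, time stamps or past inputs. The admissible sampling time $\tilde\delta$ depends on $r$, $R$ and $K$.

*Proof of Theorem 1 (sketch).* The controller applies the velocity $a$ wherever this decreases $W$ fast enough. Elsewhere it adds a correction, called a *kick*, toward a descent velocity of an active branch $V_i$. The kick has weight $\lambda^i$.

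A kick with index $i$ decreases $V_i-W$ even if it arrives late. If no kick with a smaller index occurs within $K$ steps, this gain can be credited to $V_*-W$. Every other kick is charged to a nearby kick that is stronger by a factor of order $1/\lambda$. Hence $V_*-W$ decreases in proportion to the total weight of the kicks.

By (5), this difference has very little room to decrease. Kicks therefore occupy only a small fraction of the time, and $W$ decreases during the rest. ∎

Algorithm 1 summarizes the controller. The feedback $\kappa_K$ is any fixed selection of its outputs for $\gamma=0$. Step 4 is feasible because $F(y)$ is convex.

> **Algorithm 1: Graded feedback**
>
> **Input:** branches $V_0,\dots,V_N$, rate $\omega$, delay bound $K$.
>
> **Set:** $\theta$ as in Part 4 of the proof of Theorem 1, $s$ as in Lemma 2, and an accuracy $\gamma\ge0$.
>
> For the measurement $y=0$, return any control. For $y\ne0$:
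>
> 1. Find $i$ with $V_i(y)\le V_*(y)+\gamma\delta$.
> 2. From (4), compute $\tilde a\in F(y)$ and $\tilde p$ within distance $\gamma$ of $a(y)$ and $p(y)$.
> 3. If $\langle\tilde p,\tilde a\rangle\le-2\omega(y)$, set $\mu=0$ and $v=\tilde a$. Otherwise set $\mu=\lambda(y)^i$ and find $v\in F(y)$ with $\langle\nabla V_i(y),v\rangle\le-H(y,\nabla V_i(y))+\gamma$.
> 4. Return $u\in\mathbb U$ with $\|f(y,u)-(1-\mu)\tilde a-\mu v\|\le\gamma$.

The factor $K^{-N}$ is the order of the weakest kick. In general, no other memoryless design can improve it.

**Theorem 2.** *Let $N\ge1$ and $n\ge2N+2$. There is a smooth system $\dot x=G(x)u$, $\|u\|\le1$, on $\mathbb R^n$ that has a CLF with $N+1$ branches and the following property. For $K\ge3$ and $0<r<1\le R$, every margin $\gamma$ of every memoryless feedback on $(r,R)$ under delay $K$ satisfies*
$$\gamma\le(2/K)^N .$$

*Proof (sketch).* Along an embedded projective space, the velocity sets are segments that cannot be oriented consistently. Where opposite velocities meet, their sizes must differ by a factor of about $K/2$ or more, since otherwise the delay traps the state. The Borsuk–Ulam theorem then forces the speeds to spread over $N$ such factors. A disturbance can cancel the smallest speed. ∎

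**Remark 3.** For these systems the best margin is of exact order $K^{-N}$. In dimension $n\ge4$, the worst-case exponent lies between $\lfloor n/2\rfloor-1$ and $n$. The proof of Theorem 2 uses irregular sampling, reordering, the arbitrary initial buffer and arbitrarily small measurement errors. It does not assert the same bound for a constant delay with uniform sampling.

## IV. Case study: Artstein's circles

Consider the system from [2],
$$\dot x=g(x)u,\qquad g(x)=\begin{pmatrix}x_1^2-x_2^2\\2x_1x_2\end{pmatrix}. \tag{10}$$
Let $V_0=2\|x\|-x_1$ and $V_1=2\|x\|+x_1$. Since $\langle x,g(x)\rangle=x_1\|x\|^2$, we have
$$\langle\nabla V_0,g\rangle\ge\|x\|^2\ \text{ for }x_1\ge0,\qquad\langle\nabla V_1,g\rangle\le-\|x\|^2\ \text{ for }x_1\le0. \tag{11}$$
Thus $V=2\|x\|-|x_1|$ is a CLF with two branches, and the controls $\pm1$ suffice for asymptotic controllability.

**Proposition 1.** *The following hold for (10).*

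1. *Let $\mathbb U=[-1,1]$. For all sufficiently small $\alpha$ and every $\delta=1/J$, with $J$ a positive integer, the exact InfC feedback of $V$ has a periodic trajectory outside $\mathcal B_{1/2}$ under a constant delay of one sample.*
2. *For $\mathbb U=[-1,1]$ and $K\ge3$, the supremum of the margins of memoryless feedbacks on $(r,R)$ lies between $c(r,R)/K$ and $2R^2/K$.*
3. *For $\mathbb U=\{-1,1\}$, no memoryless feedback stabilizes under delay $1$.*

The trajectories that prove statements 1 and 3 use uniform sampling, with no noise or disturbance. By statement 1, solving the InfC problems more accurately does not cure latency. By statement 3, the convexity in Assumption 1 cannot be omitted, although [3] does not need it.

The three-wheel robot with dynamical actuators studied in [7] is also covered. It is control-affine on $\mathbb R^5$ with box constraints, and it is asymptotically controllable by braking followed by rest-to-rest maneuvers. Corollary 1 gives it a memoryless feedback for each delay bound $K$, with margin of order at least $K^{-5}$. We do not claim that this exponent is sharp for the robot.

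## V. Conclusion

Under Assumption 1, asymptotic controllability implies memoryless SH stabilization under any prescribed number of samples of delay. Small disturbances, noise and optimization errors can be admitted at the same time. The guaranteed margin decreases polynomially with the delay bound, and in the model (2) its exponent is worst-case optimal in terms of the number of CLF branches. The exact worst-case exponent in a given dimension remains open, as does the best margin under a constant delay.

## VI. Appendix

We repeatedly use the following fact. Given positive numbers $\epsilon_\nu$, there is a smooth $b>0$ on $\mathbb X$ with $b+\|\nabla b\|\le\epsilon_\nu$ on each $S_\nu$. To obtain it, sum a locally finite, compactly supported partition of unity with sufficiently small positive coefficients.

### A. Proof of Lemma 1

*Step 1: Inf-convolution with a state-dependent parameter.* For a smooth $b>0$ on $\mathbb X$, put
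$$Q_y(x):=V(y)+\frac{\|x-y\|^2}{2b(x)},\qquad V_b(x):=\min_{y\in\mathbb R^n}Q_y(x).$$
The function $V_b$ is continuous on $\mathbb X$. Let $y$ be a minimizer at $x$, and put $\zeta=(x-y)/b(x)$. Then $\|x-y\|^2\le2b(x)V(x)$ and
$$V(y')\ge V(y)+\langle\zeta,y'-y\rangle-\frac{\|y'-y\|^2}{2b(x)}\qquad\text{for all }y'.$$
Hence $\|\zeta\|$ is bounded by a local Lipschitz constant of $V$. For small $b$ we have $y\ne0$, and (3) gives $H(y,\zeta)\ge w(y)$. Moreover,
$$\nabla Q_y(x)=\zeta-\tfrac12\|\zeta\|^2\nabla b(x).$$

Take $b+\|\nabla b\|$ small enough on each shell. By uniform continuity on compact sets, $V/2\le V_b\le V$, and every minimizing pair $(x,y)$ belongs to the open set
$$\mathcal G:=\big\{(x,y):\ \|x-y\|<\|x\|/2,\ \ H(x,\nabla Q_y(x))>w(x)/2\big\}.$$
For $x\in S_\nu$ and $(x,y)\notin\mathcal G$, the difference $Q_y(x)-V_b(x)$ has a positive lower bound, by continuity and coercivity in $y$. Thus there is a continuous $\beta$ on $\mathbb X$, with $0<\beta\le V$, such that
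$$Q_y(x)\le V_b(x)+\beta(x)\quad\Longrightarrow\quad(x,y)\in\mathcal G. \tag{12}$$

*Step 2: A locally finite family.* Cover each $S_\nu$ by finitely many sets $\{Q_y<V_b+\beta/4\}$, where $y$ is a minimizer for some point of $S_\nu$. Enumerate all these points as $y_1,y_2,\dots$, and put
$$E_l:=\{x\in\mathbb X:Q_{y_l}(x)\le V_b(x)+\beta(x)\}.$$
By (12), $2\|y_l\|/3\le\|x\|\le2\|y_l\|$ on $E_l$. The sets $E_l$ are therefore compact and locally finite in $\mathbb X$.

Say that $P=Q_{y_l}+\varphi$ has *type $l$* if $\varphi\ge0$ is smooth and
$$\varphi<\beta/4,\qquad H(x,\nabla P)>w/2\qquad\text{on }E_l .$$
The function $Q_{y_l}$ has type $l$. Adding a small positive multiple of a smooth nonnegative function preserves the type.

Consider any family with a finite, nonzero number of members of each type. Its minimum $V_*$ satisfies
$$V/2\le V_b\le V_*<V_b+\beta/2\le2V. \tag{13}$$
Outside $E_l$, a member of type $l$ exceeds $V_*+\beta/2$. Hence only finitely many members matter near each point, and every active member satisfies $H(x,\nabla P)>w/2$.

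*Step 3: Coloring.* Call a countable family *generic* if, for all distinct members $P_0,\dots,P_k$, zero is a regular value of $(P_1-P_0,\dots,P_k-P_0)$. At most $n+1$ members of a generic family are active at any point.

If $P$ is smooth, then adjoining $P+t$ to a generic family keeps it generic for almost every constant $t$. This follows from Sard's theorem, applied to $P-P_0$ on each of the countably many manifolds $\{P_0=\dots=P_k\}$, $k\ge0$. By adding small positive constants successively, we first make the family $(Q_{y_l})_l$ generic. Its members are initially uncolored.

For $l=1,2,\dots$, we replace the member $P$ of type $l$ by $n+1$ members of that type, colored $0,\dots,n$. We preserve genericity and the property

$(*)$ no two members of the same color are active at the same point.

Let $A\subset E_l$ be the compact set where $P$ is active. Let $A_c$ be the closed set where a member of color $c$ is active. At each point of $A$, at most $n$ other members are active, so the open sets $\mathbb X\setminus A_c$ cover $A$. Choose compact sets $B_c\subset\mathbb X\setminus A_c$ that cover $A$. Choose smooth $\psi_c\ge0$ that vanish on $B_c$ and are positive on $A_c$.

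Replace $P$ by the functions $P+t\psi_c$, of color $c$, with $t>0$ small. The minimum does not change. The new member of color $c$ is not active on $A_c$, so $(*)$ still holds.

By compactness, there is $\epsilon>0$ such that $\max(P',P'')\ge V_*+\epsilon$ on $E_l$ for all distinct members $P',P''$ of the same color. Add small positive constants, less than $\epsilon$, to the new members to restore genericity. This preserves $(*)$ on $E_l$ and does not change the active members outside $E_l$.

On each compact set, only finitely many replacements affect the active members. The final family is therefore fully colored and satisfies $(*)$ and (13).

*Step 4: Merging each color.* Let $A_c$ now refer to the final family, and let $m_c$ be the infimum of its members of color $c$. By $(*)$ and Step 2, near each point of $A_c$ the function $m_c$ equals a single member. Thus $m_c$ is smooth on an open set $O_c\supset A_c$, and $m_c>V_*$ on $O_c\setminus A_c$.

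Choose a smooth $\Psi>V_*$ and a smooth cutoff $\chi_c:\mathbb X\to[0,1]$, supported in $O_c$ and equal to one near $A_c$. Then
$$V_c:=\chi_cm_c+(1-\chi_c)\Psi$$
is smooth, agrees with $m_c$ near $A_c$, and exceeds $V_*$ off $A_c$. The functions $V_0,\dots,V_n$ satisfy Definition 2 with $\omega=w/8$. ∎

### B. Proof of Lemma 2

The map $F$ is continuous in the Hausdorff metric. Limits of saddle points are therefore saddle points, and uniqueness gives the continuity of $\pi$, $a$ and $p$.

The terms of (4) that contain $s$ are bounded in absolute value by $sLM+s^2(1+M^2)/2$. This gives (5) for small $s$.

The inequality $\Phi_x(\pi(x),v)\le\Phi_x(\pi(x),a)$ yields
$$\langle p,a\rangle\le\langle p,v\rangle+sM^2/2,$$
and hence (6). Comparing $\pi(x)$ with the $i$-th unit vector, at $v=a$, yields
$$s\langle\nabla V_i-p,a\rangle\le V_i-\sum_j\pi_jV_j+\frac{s^2}2\le V_i-V_*+\frac{s^2}2 ,$$
and hence (7).

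Finally, $W(x)=\min_\pi\{\sum_i\pi_iV_i(x)+\Gamma(x,\pi)\}$, with minimizer $\pi(x)$, where
$$\Gamma(x,\pi):=\max_{u\in\mathbb U}\Big\{-s\sum_i\pi_i\langle\nabla V_i,f(x,u)\rangle+\frac{s^2}2\big(\|\pi\|^2-\|f(x,u)\|^2\big)\Big\}.$$
The function $\Gamma$ is locally Lipschitz in $x$, uniformly in $\pi$, so $W$ is locally Lipschitz. On each shell, the local Lipschitz constant of $\Gamma$ is at most a fixed multiple of the supremum of $s+\|\nabla s\|$ over that shell and its neighbors. We can thus make it at most $\theta(x)$ near each $x$. For $x'$ near $x$,
$$W(x')-W(x)\le\sum_i\pi_i(x)\big(V_i(x')-V_i(x)\big)+\theta(x)\|x'-x\|,$$
$$W(x')-W(x)\ge\sum_i\pi_i(x')\big(V_i(x')-V_i(x)\big)-\theta(x)\|x'-x\|.$$
The continuity of $\pi$ now gives (8). ∎

### C. Proof of Theorem 1

The first three parts establish a decay of $V_*$ over a short time window, whatever happened before that window. The fourth part concatenates the windows.

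#### Part 1: Preliminaries

Fix $\nu\in\mathbb Z$. For $z\in S_\nu$ and $\varrho_\nu\in(0,2^{\nu-1}]$, let $\omega_0$ be the minimum of $\omega$ on $\mathcal B_{\varrho_\nu}(z)$, and let $L_0,M_0$ be the maxima of $L,M$ there. Choose $\varrho_\nu$ so small that, on every such ball,
$$\lambda_0\le\lambda\le2\lambda_0,\qquad\lambda_0:=\frac{\omega_0}{128KL_0M_0}. \tag{14}$$
Let $S_\nu^+$ be the union of these balls. Choose $\tau_\nu\in(0,1]$ with $4M_0\tau_\nu\le\varrho_\nu$ for all $z\in S_\nu$. Neither $\varrho_\nu$ nor $\tau_\nu$ depends on $K$.

**Claim.** There is $c_\nu\in(0,1]$, independent of $K$, with the following property. Put $\eta:=c_\nu K^{-N}$. Suppose that $\gamma\le\eta$, that $\theta\le\eta$ on $S_\nu^+$, and that $\delta$ is sufficiently small. If $x(t_{k_0})=z\in S_\nu$ and $t_{k_1}$ is the first sampling instant not before $t_{k_0}+\tau_\nu$, then
$$V_*(x(t_{k_1}))\le V_*(z)-\omega_0\tau_\nu . \tag{15}$$

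Below, $C$ denotes constants that may depend on $\nu$, the system and the branches. They do not depend on $K$, $s$, $c_\nu$, $\delta$ or $z$. The symbol $o(1)$ denotes quantities that tend to zero with $\delta$ for fixed $K$ and $s$, uniformly in $z$ and in all admissible perturbations.

For small $\delta$, the window $[t_{k_0},t_{k_1}]$ has length at most $2\tau_\nu\le2$. Since $\|\dot x\|\le M_0$, the state stays in $\mathcal B_{\varrho_\nu/2}(z)$, and its measurements lie in $\mathcal B_{\varrho_\nu}(z)$.

Call step $k$ *regular* if $k_0+K\le k<k_1$. The other steps of the window last at most $2K\delta$ in total. They contribute only $o(1)$ to the changes of $W$ and of each $V_i$.

For a regular step, put $m_k=k-d_k\ge k_0$ and $y_k=\hat x_{m_k}$. Let $i_k,\mu_k,v_k$ be the quantities that Algorithm 1 computed from $y_k$. Then
$$\|x(t)-y_k\|=o(1)\qquad\text{for }t\in[t_{m_k},t_{k+1}]. \tag{16}$$
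A *kick* is a regular step with $\mu_k>0$. Its *index* is $i_k$ and its *weight* is $\mu_k$.

#### Part 2: Rates on a single step

By (16) and the continuity of $f$ and $a$, on a regular step
$$\big\|\dot x-(1-\mu_k)a(x)-\mu_kv_k\big\|\le3\eta+o(1). \tag{17}$$
Put $D_i:=V_i-W$ and $D_*:=V_*-W=\min_iD_i$. Suppose that $V_i-V_*=o(1)$ during the step. Since $s$ has a positive minimum on $S_\nu^+$, inequalities (7), (8) and (17) give
$$\dot D_i\le\mu_k\langle\nabla V_i(x)-p(x),v_k\rangle+C\eta+o(1). \tag{18}$$
In particular,
$$\dot D_i\le2L_0M_0\,\mu_k+C\eta+o(1). \tag{19}$$

Now suppose that the step is a kick and $i=i_k$. Step 1 of the algorithm, Definition 2 and compactness imply $H(y_k,\nabla V_i(y_k))\ge4\omega(y_k)-o(1)$. Therefore
$$\langle\nabla V_i(y_k),v_k\rangle\le-4\omega(y_k)+\eta+o(1).$$
The test in Step 3 has failed, so (6) gives
$$\langle p(y_k),v_k\rangle\ge\langle p(y_k),a(y_k)\rangle-\eta\ge-2\omega(y_k)-C\eta .$$
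Combining these bounds with (16) and (18), we obtain
$$\dot D_{i_k}\le-2\omega_0\,\mu_k+C\eta+o(1). \tag{20}$$

On a regular step that is not a kick, Step 3, (8), (16) and (17) give
$$\dot W\le-2\omega_0+C\eta+o(1). \tag{21}$$
On every step, $\dot W\le L_0M_0+C\eta$.

#### Part 3: Bounding the time spent on kicks

Call a kick $k$ *dominant* if there is no kick $k'$ with $|k-k'|\le K$ and $i_{k'}<i_k$. Let $\Lambda$ be the total weight of all kicks, and $\Lambda'$ that of the nondominant ones.

Assign to each nondominant kick $k$ one such $k'$. Since $\lambda(y_k)/\lambda(y_{k'})=1+o(1)$, inequality (14) implies, for small $\delta$,
$$\mu_k=\lambda(y_k)^{i_k}\le2\lambda_0\,\lambda(y_k)^{i_{k'}}\le4\lambda_0\,\mu_{k'} .$$
Each $k'$ is assigned at most $2K$ times. Hence
$$\Lambda'\le8K\lambda_0\Lambda=\frac{\omega_0}{16L_0M_0}\,\Lambda . \tag{22}$$

To each dominant kick $k$, attach the set of steps $J_k=\{m_k,\dots,k\}$. If dominant kicks $k<k'$ have different indices, then $k'-k>K$. Consequently $m_{k'}>k$, and $J_k\cap J_{k'}=\emptyset$.

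Merge overlapping sets $J_k$ into maximal groups. All dominant kicks in a group have the same index, which we assign to the group. Make every remaining step of the window a group by itself, and assign to it an index that is active at its start. The groups partition the window into consecutive intervals, and there are at most $2/\delta$ of them.

A group with index $i$ has three properties.

- At its start, $D_i\le D_*+C\eta\delta$. This is clear for the remaining single steps. A merged group starts at some $t_{m_k}$ with $i_k=i$, where Step 1 and the noise bound give $V_i-V_*\le(1+2L_0)\gamma\delta$.
- Throughout the group, $V_i-V_*=o(1)$. For a merged group this follows from (16), applied to each of its sets $J_k$.
- At its end, $D_*\le D_i$.

Integrate $\dot D_i$ over each group. Use (20) on dominant kicks and (19) on all other regular steps. Steps last between $\delta$ and $2\delta$, so summation gives
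$$D_*(x(t_{k_1}))-D_*(z)\le-2\omega_0\delta(\Lambda-\Lambda')+4L_0M_0\delta\Lambda'+C\eta+o(1).$$
By (22) and $\omega_0\le L_0M_0$, the right-hand side is at most $-\omega_0\delta\Lambda+C\eta+o(1)$. By (5), the left-hand side is at least $-2\eta$. Thus
$$\delta\Lambda\le C\eta+o(1).$$
Every kick has weight at least $\lambda_0^N$. The total duration $T'$ of the kicks therefore satisfies
$$T'\le2\delta\Lambda\lambda_0^{-N}\le CK^N\eta+o(1)=Cc_\nu+o(1). \tag{23}$$

Now integrate $\dot W$ over the window. By (5), (21) and (23),
$$V_*(x(t_{k_1}))-V_*(z)\le-2\omega_0\tau_\nu+(2\omega_0+L_0M_0)T'+C\eta+o(1)\le-2\omega_0\tau_\nu+Cc_\nu+o(1).$$
Choose $c_\nu$ with $Cc_\nu\le\frac12\tau_\nu\min_{S_\nu^+}\omega$, and then take $\delta$ small. This proves the claim.

#### Part 4: Choice of parameters and convergence

The sets $S_\nu^+$ are locally finite in $\mathbb X$. Choose a continuous $\theta>0$ with $\theta\le c_\nu K^{-N}$ on each of them, and take $s$ from Lemma 2. This fixes $\kappa_K$.

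Choose functions $\alpha_1,\alpha_2$ of class $\mathcal K_\infty$ with $\alpha_1(\|x\|)\le V_*(x)\le\alpha_2(\|x\|)$. Put $\phi=\alpha_1^{-1}\circ\alpha_2$ and $\Delta(R)=2\phi(R)$.

Given $r<R$, choose $r_0>0$ with $2\phi(2r_0)\le r$. Only finitely many shells meet $\{r_0\le\|x\|\le\phi(R)\}$. Let $c(r,R)$ be the least of their constants $c_\nu$, and let $\ell>0$ be a lower bound for their decrements in (15). Take $\tilde\delta$ so small that the claim holds on these shells, and that a step starting in $\mathcal B_{r_0}$ stays in $\mathcal B_{2r_0}$.

Define *check times*, starting at $t_0$. If $\|x\|\ge r_0$ at a check time, the next one is the end of the corresponding window. Otherwise it is the next sampling instant.

By induction, $V_*\le\alpha_2(R)$ at all check times. During a window the norm grows by a factor of at most two, so the trajectory stays in $\mathcal B_{\Delta(R)}$.

After at most $\alpha_2(R)/\ell$ windows, a check time with $\|x\|<r_0$ occurs. At all later check times, $V_*\le\alpha_2(2r_0)$. Hence
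$$\|x(t)\|\le2\phi(2r_0)\le r\qquad\text{for }t\ge T:=2\alpha_2(R)/\ell .$$
None of $c(r,R)$, $T$ and $\Delta$ depends on $K$. ∎

### D. Proof of Theorem 2

We first record two ways of trapping the state.

**Lemma 3.** *Let $\kappa$ have margin $\gamma$ on $(r,R)$ under delay $K$, and let $r<\|x^*\|\le R$. Then:*

1. *$\|f(x^*,\kappa(x^*))\|>\gamma$.*
2. *There cannot be pairs $y^+,y^-$ arbitrarily close to $x^*$ for which the vectors $f(x^*,\kappa(y^\pm))$ are nonzero, point in opposite directions, and have a ratio $\rho<K/2$ of the larger norm to the smaller.*

*Proof.* If statement 1 fails, the disturbance $-f(x^*,\kappa(x^*))$ holds the state at $x^*$.

For statement 2, take $\delta$ small and choose such a pair within distance $\gamma\delta$ of $x^*$. Start at $x^*$ and use the disturbance $q=f(x^*,u)-f(x,u)$, so that $\dot x=f(x^*,u)$.

Put $j=\lfloor\rho\rfloor$. Apply the faster control for one step of length $\delta$. Then apply the slower one for $j$ steps of length $\rho\delta/j\in[\delta,2\delta]$. This cycle returns exactly to $x^*$, and we repeat it forever. The state remains within $O(\delta)$ of $x^*$. For small $\delta$ it therefore avoids $\mathcal B_r$, and $\|q\|\le\gamma$.

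At the starts of successive cycles, let the measurements alternate between $y^+$ and $y^-$. Every required control was then computed at the start of the current or the preceding cycle. Its age is at most $2j+1\le K$. In the first cycle, the initial buffer supplies the missing value. The trajectory is thus admissible in (2), a contradiction. ∎

*The system.* Identify $\mathbb R^n$ with the real polynomials in a variable $\tau$ of degree less than $n$, using the Euclidean norm of the coefficients. Let $\Pi\cong\mathbb R^{N+1}$ be the polynomials of degree at most $N$, and let $\mathbb S^N$ be its unit sphere. For $\xi=\sum_i\xi_i\tau^i\in\mathbb S^N$, put
$$z(\xi):=\xi^2/\|\xi^2\| .$$
This map identifies exactly the antipodal pairs. It is an immersion, since $\xi\xi'$ is proportional to $\xi^2$ only if $\xi'$ is proportional to $\xi$. Its image $Z$ is therefore a compact embedded copy of projective $N$-space. This embedding goes back to Hopf [20].

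The subspace $\xi\Pi$ contains both $z(\xi)$ and the tangent space of $Z$ at $z(\xi)$. The polynomial $\tau^{N+1}\xi$ has degree at most $2N+1<n$ and is not in $\xi\Pi$. Let $g(\xi)$ be its component orthogonal to $\xi\Pi$, normalized to unit length. Then $g$ is smooth and odd. It is normal to $Z$ and orthogonal to $z(\xi)$.

In a tubular neighborhood of $Z$ in $\mathbb X$, write the point of $Z$ nearest to $x$ as $z(\xi)$. Smooth expressions that are even in $\xi$ define smooth functions of $x$ there. Let $\chi$ be a cutoff with values in $[0,1]$, compactly supported in this neighborhood and equal to one near $Z$. Let $\psi\ge0$ be smooth with zero set exactly $Z$. Define
$$G(x):=\chi(x)\,g(\xi)g(\xi)^\top+\psi(x)I .$$
The matrix $G$ is invertible off $Z$ and equals $gg^\top$ on $Z$.

*The branches.* For $i=0,\dots,N$, put
$$V_i(x):=\|x\|^2+\epsilon\,\chi(x)\Big(\xi_i\langle g(\xi),x-z(\xi)\rangle-\xi_i^2\Big).$$
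For small $\epsilon>0$, each $V_i$ is positive and has no critical point in $\mathbb X$. Thus $H(x,\nabla V_i)>0$ off $Z$.

At $z(\xi)$, an active index maximizes $\xi_i^2$, so $\langle\nabla V_i,g(\xi)\rangle=\epsilon\xi_i\ne0$. The minimum of $H(x,\nabla V_i)$ over the active indices is therefore positive and lower semicontinuous on $\mathbb X$. It has a positive continuous minorant, so Definition 2 holds.

*The bound.* Suppose that $\kappa$ has margin $\gamma>(2/K)^N$. Choose $1<Q<K/2$ with $Q^{-N}\le\gamma$. The function
$$b(\xi):=\langle g(\xi),\kappa(z(\xi))\rangle$$
is odd, and Lemma 3 gives $Q^{-N}<|b|\le1$. Hence the sets
$$A_j:=\{\xi:Q^{-j}\le b(\xi)\le Q^{1-j}\},\qquad j=1,\dots,N,$$
together with their antipodal images, cover $\mathbb S^N$.

By the Borsuk–Ulam theorem, every continuous map $\mathbb S^N\to\mathbb R^N$ takes equal values at some antipodal pair. Apply this to the distances from the sets $A_j$, using a constant for any empty set, and call the resulting pair $\pm\xi^*$. One of these two points belongs to some $A_j$, so both belong to its closure.

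Take $\xi^\pm\in A_j$ close to $\pm\xi^*$. The points $y^\pm=z(\xi^\pm)$ are close to $x^*=z(\xi^*)$, and
$$G(x^*)\kappa(y^\pm)=\pm\big(b(\xi^\pm)+o(1)\big)g(\xi^*)\qquad\text{as }\xi^\pm\to\pm\xi^* .$$
These vectors point in opposite directions, and the ratio of their norms is at most $Q+o(1)<K/2$. This contradicts Lemma 3. ∎

### E. Proof of Proposition 1

With $z=x_1+\mathrm ix_2$, system (10) reads $\dot z=z^2u$. Write $-1/z=\sigma+\mathrm ih$. Then $\dot\sigma=u$ and $\dot h=0$.

*A periodic trajectory.* Fix $h\in(0,1]$ and consider the arc $|\sigma|\le1$, on which $1/\sqrt2\le\|x\|\le1/h$. Suppose that $\kappa$ takes only the values $\pm1$ on this arc, with $\kappa=-1$ at $\sigma=-1$ and $\kappa=1$ at $\sigma=1$.

For $\delta=1/J$, there are adjacent points $\sigma_0$ and $\sigma_0+\delta$ of $\delta\mathbb Z\cap[-1,1]$ at which $\kappa$ equals $-1$ and $1$, respectively. Start at $\sigma_0$ with the buffered control $u_0=1$, and take $d_k\equiv1$. The state alternates between these two points forever.

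*Statement 1.* Take $h=1$. As in Step 1 of the proof of Lemma 1, the InfC minimizer $y$ tends to $x$ uniformly on the arc as $\alpha\to0$. The vector $\zeta$ stays bounded, and $|\langle\zeta,g(y)\rangle|\ge\|y\|^2$. Hence $\langle\zeta,g(x)\rangle\ne0$ for small $\alpha$, and InfC takes only the values $\pm1$ on the arc.

Near the endpoints, $V$ is smooth and $\zeta=\nabla V(y)$. Since $x_1=-\sigma/(1+\sigma^2)$, inequality (11) gives the required endpoint values. The periodic trajectory therefore exists.

*Statement 2.* The lower bound is Theorem 1 with $N=1$.

For the upper bound, let $\kappa$ have margin $\gamma$, fix $r'\in(r,R)$, and let $A=\{r'\le\|x\|\le R\}$. Since $\|g(x)\|=\|x\|^2$, Lemma 3 gives $|\kappa|>\gamma/R^2$ on $A$.

The unperturbed, undelayed trajectories from $(\pm R,0)$ stay on the horizontal axis, where $\dot x_1=x_1^2u$, and they cross $A$ inward. Taking $\delta$ small shows that $\kappa$ has both signs on $A$. As $A$ is connected, some $x^*\in A$ is a limit of points of each sign. The ratio of the corresponding speeds at $x^*$ is less than $R^2/\gamma$. Lemma 3 forces $\gamma<2R^2/K$.

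*Statement 3.* Suppose that $\kappa:\mathbb R^2\to\{-1,1\}$ stabilizes under delay $1$. Choose $h\in(0,1)$ with $1/h>\Delta(1)$.

For small $\delta=1/J$, the unperturbed, undelayed trajectory from $\sigma=1$ starts in $\mathcal B_1$. It cannot reach $\sigma=0$, where $\|x\|=1/h$, and it must enter $\mathcal B_{1/2}$. At some time it therefore steps from $1$ to $1+\delta$, so $\kappa=1$ at $\sigma=1$. In the same way, $\kappa=-1$ at $\sigma=-1$.

The periodic trajectory then exists for every $\delta=1/J$. Thus $\kappa$ has no margin on $(1/2,1/h)$, a contradiction. ∎
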